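# A SHORT PROOF OF THE WHITE NOISE LIMIT FOR LOCAL PARETO EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax lower bounds of Drees (2001) for a positive extreme value index rest on a limit theorem: suitably scaled i.i.d. experiments, obtained by perturbing the tail of a Pareto quantile function, converge weakly to a white noise model. We give a short proof under the original assumptions. The perturbations need only be square integrable and keep the local tail index bounded and bounded away from zero. A change of variables shows that the induced perturbations of the hazard rate converge in $L_2$. An exact formula for the characteristic function of the loglikelihood then reduces the theorem to dominated convergence.

*AMS subject classifications.* Primary 62G32; secondary 62B15, 62C20.

*Key words and phrases.* Characteristic function, convergence of experiments, extreme value index, hazard rate, white noise.

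**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. observations from a distribution function (d.f.) $F$ whose quantile function (q.f.) has the form

$$
F^{-1}(1-t)=t^{-\gamma}\exp\left(\int_t^1\frac{\eta(s)}{s}\,ds\right),\qquad 0<t\le 1, \tag{1.1}
$$

where $\gamma>0$ and $\eta(s)\to0$ as $s\downarrow0$. The number $\gamma=\gamma(F)$ is the extreme value index, and $\eta$ measures the departure from a Pareto law. How accurately $\gamma$ can be estimated depends on how fast $\eta$ is known to vanish.

Optimal rates of convergence were found by Hall and Welsh (1984) and Drees (1998). To pass from rates to constants, Drees [(2001), Theorem 2.1] proved that local experiments around a Pareto law converge to a Gaussian white noise model. Related localizations appear in Low (1992) for density estimation and in Janssen and Marohn (1994) for extremes. Sasaki and Wang (2022) use Drees's local family to study confidence intervals. Local asymptotic normality has also been established for parametric submodels by Beirlant, Bouquiaux and Werker (2006), and for perturbations in finitely many power directions by Zhou (2026). For the full class of square integrable directions, we know of no proof other than the original one.

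That proof verifies a form of $L_2$-differentiability of the root densities. The remainder is split into five integrals, the last of which requires a further decomposition and an approximation of the direction by step functions. The moments of the scores are then computed, a Lindeberg condition is checked, and a general expansion of van der Vaart (1988) is combined with the multivariate central limit theorem.

Here we replace all these steps by two observations. First, the norm and a weighted primitive of the perturbation of the *hazard rate* can be read off from one substitution. This gives convergence in $L_2$ with no estimate of how a rough function reacts to a change of its argument. Second, an exact identity removes the first-order term from the characteristic function of the loglikelihood. The integral term of the loglikelihood, which causes most of the estimates in the original proof, then enters only through a factor of modulus one.

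The tools have a history. Efron and Johnstone (1990) and Ritov and Wellner (1988) showed that information calculations can be carried out in terms of hazard rates. Our identity is an elementary version, with imaginary exponents, of the representation of Hellinger integrals through intensities; see Jacod and Shiryaev [(1987), Chapter IV] and Coquet (1988), and Dzhaparidze (1986) for the use of Hellinger processes in proving local asymptotic normality. Deducing strong convergence from weak convergence and convergence of norms is the classical Radon–Riesz argument. The contribution of this note is the proof obtained by combining these ideas. The limit theorem and its corollaries are due to Drees.

Section 2 states the theorem and the two steps of its proof. Section 3 recalls how it yields a lower bound on the minimax risk when $|\eta(s)|\le As^\rho$. The upper bounds of Drees (2001), which concern particular estimators, are not treated. The proofs are given in Section 4.

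**2. Convergence of the local experiments.** Fix $\gamma_0>0$ and positive sequences with

$$
d_n\to0,\qquad c_n\to\infty,\qquad nd_n^2/c_n\to1, \tag{2.1}
$$

and put $\varepsilon_n:=d_n/\gamma_0$. The inner product and norm of $L_2[0,\infty)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $\mathscr H^{(n)}$ be the set of square integrable functions $h:[0,\infty)\to\mathbb R$ for which there is a $\delta\in(0,1)$ with

$$
\delta\le 1+\varepsilon_\nu h(t)\le 1/\delta\qquad\text{for all } \nu\ge n \text{ and } t\in(0,c_\nu]. \tag{2.2}
$$

These sets increase to $\mathscr H:=\bigcup_n\mathscr H^{(n)}$. They are exactly the parameter sets of Drees (2001). Every $h\in\mathscr H$ is bounded on bounded intervals, and every bounded square integrable function lies in $\mathscr H$.

For $h\in\mathscr H^{(n)}$, let $P_{n,h}$ be the distribution on $[1,\infty)$ with q.f.

$$
F_{n,h}^{-1}(1-t):=t^{-\gamma_0}\exp\left(\int_t^1\frac{d_nh(c_ns)}{s}\,ds\right),\qquad 0<t\le1.
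$$

Thus (2.2) says that the local index $\gamma_0+d_nh(c_ns)$ stays bounded and bounded away from zero. The choice $h=0$ gives the Pareto distribution $P_0$. A superscript $n$ denotes the $n$-fold product.

In the limit experiment, $Q_h=Q_{h,\gamma_0}$ is the law on $C[0,\infty)$ of $\gamma_0^{-1}\int_0^{\cdot}h(s)\,ds+W$, where $W$ is a standard Brownian motion. The Cameron–Martin formula states that $Q_h$ is equivalent to $Q_0$ and

$$
\log\frac{dQ_h}{dQ_0}(x)=\frac1{\gamma_0}\int_0^\infty h\,dx-\frac{\|h\|^2}{2\gamma_0^2}, \tag{2.3}
$$

where under $Q_0$ the Wiener integrals $\int h\,dx$ are jointly centered normal with covariances $\langle h,h'\rangle$.

**THEOREM 2.1** [Drees (2001)]. *Under* (2.1), *the experiments $(P^n_{n,h})_{h\in\mathscr H^{(n)}}$ converge weakly to $(Q_h)_{h\in\mathscr H}$. That is, for all $h_1,\dots,h_m\in\mathscr H$,*

$$
\mathscr L\left(\Big(\log\frac{dP^n_{n,h_j}}{dP_0^n}\Big)_{j\le m}\,\Big|\,P_0^n\right)\longrightarrow
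\mathscr N\left(\Big(-\frac{\|h_j\|^2}{2\gamma_0^2}\Big)_{j\le m},\Big(\frac{\langle h_j,h_l\rangle}{\gamma_0^2}\Big)_{j,l\le m}\right)
$$

*weakly, and the limit is the law of $(\log dQ_{h_j}/dQ_0)_{j\le m}$ under $Q_0$.*

We work throughout with the transformed observation

$$
Y:=c_nX^{-1/\gamma_0},
$$

which is uniform on $(0,c_n]$ under $P_0$. The first step of the proof describes the likelihood ratio on this scale.

**PROPOSITION 2.1.** *Assume* (2.1), *and let $h\in\mathscr H$ satisfy* (2.2) *with the constant $\delta$. For large $n$ there are functions $k_n$ on $(0,\infty)$, vanishing outside $(0,c_n]$, such that $\delta\le1-\varepsilon_nk_n\le1/\delta$,*

$$
\log\frac{dP_{n,h}}{dP_0}(X)=\log\big(1-\varepsilon_nk_n(Y)\big)+\varepsilon_n\int_Y^{c_n}\frac{k_n(s)}{s}\,ds\qquad P_0\text{-a.s.}, \tag{2.4}
$$

*and $\|k_n-h\|\to0$.*

Here $1-\varepsilon_nk_n(y)$ is the hazard rate of $\gamma_0^{-1}\log X$ under $P_{n,h}$ at the point $\log(c_n/y)$. The second step evaluates the characteristic function of any variable of the form (2.4).

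**LEMMA 2.1.** *Let $Y$ be uniform on $(0,c]$, let $u$ and $v$ be real measurable functions on $(0,c]$ with $v$ bounded, and put $V(y):=\int_y^c v(s)s^{-1}\,ds$. Then*

$$
E\,e^{i(u(Y)+V(Y))}=1+\frac1c\int_0^c\big(e^{iu(y)}-1+iv(y)\big)e^{iV(y)}\,dy. \tag{2.5}
$$

In our application $u=-v$ to first order, so the integrand in (2.5) is of second order. This is why no centering, variance calculation or Lindeberg condition is needed.

The same two steps also give the linear expansion of the loglikelihood [Drees (2001), (2.2)], although the proof of Theorem 2.1 does not use it.

**COROLLARY 2.1.** *Under* (2.1), *for every $h\in\mathscr H$ and with $Y_l:=c_nX_l^{-1/\gamma_0}$,*

$$
\log\frac{dP^n_{n,h}}{dP_0^n}=\varepsilon_n\sum_{l=1}^n\left(\int_{Y_l}^{c_n}\frac{h(s)}{s}\,ds-h(Y_l)\right)-\frac{\|h\|^2}{2\gamma_0^2}+o_{P_0^n}(1).
$$

**3. A risk bound for the extreme value index.** Fix $A,\rho>0$ and $\gamma_1>r>0$. Let $\mathscr F$ consist of the d.f.'s of the form (1.1) with $|\gamma-\gamma_1|\le r$ and $|\eta(s)|\le As^\rho$ on $(0,1]$. Let $\mathscr H_\rho$ be the set of bounded square integrable $h$ with $|h(s)-h(0)|\le s^\rho$ for all $s>0$.

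**COROLLARY 3.1** [Drees (2001), Corollary 2.2]. *Put $d_n:=A^{1/(2\rho+1)}n^{-\rho/(2\rho+1)}$. For every $a>0$ and every sequence of estimators $\hat\gamma_n$ based on $n$ i.i.d. observations,*

$$
\begin{aligned}
&\liminf_{n\to\infty}\ \sup_{F\in\mathscr F}P_F^n\{|\hat\gamma_n-\gamma(F)|>ad_n\}\\
&\qquad\ge\sup_{|\gamma_0-\gamma_1|<r}\ \inf_K\ \sup_{h\in\mathscr H_\rho}\int K\big(x,[h(0)-a,h(0)+a]^c\big)\,Q_{h,\gamma_0}(dx),
\end{aligned}
$$

*where $K$ ranges over the Markov kernels from $C[0,\infty)$ to $\mathbb R$.*

**4. Proofs.** For $g\in L_2[0,\infty)$ and $y>0$, the Cauchy–Schwarz inequality gives

$$
\int_y^\infty\frac{|g(s)|}{s}\,ds\le\|g\|\,y^{-1/2}. \tag{4.1}
$$

PROOF OF PROPOSITION 2.1. Take $n$ so large that $h\in\mathscr H^{(n)}$. For $t\in(0,c_n]$ define

$$
H_n(t):=\int_t^{c_n}\frac{h(s)}{s}\,ds,\qquad \tau_n(t):=t\,e^{-\varepsilon_nH_n(t)}=c_n\big(F_{n,h}^{-1}(1-t/c_n)\big)^{-1/\gamma_0}.
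$$

As a function of $\log t$, $\log\tau_n(t)$ is Lipschitz with slope $1+\varepsilon_nh(t)\in[\delta,1/\delta]$, and $\tau_n(c_n)=c_n$. Hence $\tau_n$ is an increasing bijection of $(0,c_n]$ onto itself, and both $\tau_n$ and its inverse $\sigma_n$ are locally Lipschitz. Under $P_{n,h}$, the variable $Y$ is distributed as $\tau_n(T)$ with $T$ uniform on $(0,c_n]$, so its d.f. is $\sigma_n/c_n$. The likelihood ratio is therefore $\sigma_n'(Y)$.

Substitute $y=\tau_n(t)$, and set

$$
k_n(y):=\frac{h(t)}{1+\varepsilon_nh(t)},\qquad K_n(y):=\int_y^{c_n}\frac{k_n(s)}{s}\,ds,
$$

with $k_n:=0$ on $(c_n,\infty)$. Then $1-\varepsilon_nk_n(y)=(1+\varepsilon_nh(t))^{-1}\in[\delta,1/\delta]$. Since $dy/y=(1+\varepsilon_nh(t))\,dt/t$, we have $k_n(y)\,dy/y=h(t)\,dt/t$. Consequently

$$
K_n(y)=H_n(\sigma_n(y))\qquad\text{and}\qquad \sigma_n(y)=y\,e^{\varepsilon_nK_n(y)}. \tag{4.2}
$$

Differentiating the second equation gives $\sigma_n'=(1-\varepsilon_nk_n)e^{\varepsilon_nK_n}$ a.e., which is (2.4).

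The same substitution yields

$$
\|k_n\|^2=\int_0^{c_n}\frac{h^2(t)}{1+\varepsilon_nh(t)}\,e^{-\varepsilon_nH_n(t)}\,dt\longrightarrow\|h\|^2. \tag{4.3}
$$

To justify the limit, let $M:=\sup_{(0,1]}|h|<\infty$. By (4.1), $|H_n(t)|\le\|h\|+M\log^+(1/t)$. The integrand thus tends pointwise to $h^2$. Once $\varepsilon_n\max(\|h\|,2M)\le1$, it is dominated by the integrable function $e\,\delta^{-1}h^2(t)\max(1,t^{-1/2})$.

Now fix $y>0$ and put $e_y(s):=s^{-1}\mathbb 1_{(y,\infty)}(s)$. By (4.1) and (4.3), the sequence $K_n(y)$ is bounded. So (4.2) shows first that $\sigma_n(y)\to y$, and then that

$$
\langle k_n,e_y\rangle=K_n(y)=\int_{\sigma_n(y)}^{c_n}\frac{h(s)}{s}\,ds\longrightarrow\langle h,e_y\rangle.
$$

The functions $e_y$ span a dense subspace of $L_2[0,\infty)$: if $\langle g,e_y\rangle=0$ for all $y$, differentiation in $y$ gives $g=0$ a.e. As $\|k_n\|$ is bounded, $k_n\to h$ weakly. Together with (4.3), this gives

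$$
\|k_n-h\|^2=\|k_n\|^2-2\langle k_n,h\rangle+\|h\|^2\longrightarrow0.\qquad\square
$$

PROOF OF LEMMA 2.1. The function $y\,e^{iV(y)}$ is locally absolutely continuous on $(0,c]$, with bounded derivative $(1-iv)e^{iV}$. It tends to $0$ as $y\downarrow0$ and equals $c$ at $y=c$. Hence $c^{-1}\int_0^c(1-iv)e^{iV}\,dy=1$. Subtract this from $E\,e^{i(u(Y)+V(Y))}=c^{-1}\int_0^ce^{iu}e^{iV}\,dy$. $\square$

PROOF OF THEOREM 2.1. Fix $\theta\in\mathbb R^m$. Write $\mathbf h=(h_1,\dots,h_m)$, and let $\mathbf k_n=(k_{n,1},\dots,k_{n,m})$ be the corresponding functions from Proposition 2.1, with a common $\delta$. By independence, the characteristic function at $\theta$ of the vector of loglikelihood ratios is $\varphi_n^n$, where $\varphi_n$ is its value for one observation. In view of (2.4), Lemma 2.1 applies with

$$
u_n=\sum_j\theta_j\log(1-\varepsilon_nk_{n,j}),\qquad v_n=\varepsilon_n\sum_j\theta_jk_{n,j},\qquad V_n(y)=\int_y^\infty\frac{v_n(s)}s\,ds.
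$$

It gives

$$
n(\varphi_n-1)=\frac{n\varepsilon_n^2}{c_n}\int_0^\infty\varepsilon_n^{-2}\,\Psi\big(\varepsilon_n\mathbf k_n(y)\big)\,e^{iV_n(y)}\,dy, \tag{4.4}
$$

where

$$
\Psi(z):=\exp\Big(i\sum_j\theta_j\log(1-z_j)\Big)-1+i\sum_j\theta_jz_j,\qquad z\in(-\infty,1)^m.
$$

By Taylor's formula, as $z\to0$,

$$
\Psi(z)=q(z)+o(|z|^2),\qquad q(z):=-\frac12\Big(\sum_j\theta_jz_j\Big)^2-\frac i2\sum_j\theta_jz_j^2.
$$

In particular, $|\Psi(z)|\le C|z|^2$ on the compact cube $[1-1/\delta,1-\delta]^m$, in which $\varepsilon_n\mathbf k_n$ takes its values.

Every $L_2$-convergent sequence has a subsequence that converges a.e. and is dominated by a square integrable function [Brezis (2011), Theorem 4.9]. Since it suffices to find the same limit of (4.4) along a subsequence of every subsequence, we may assume that

$$
\mathbf k_n\to\mathbf h\ \text{ a.e.}\qquad\text{and}\qquad|\mathbf k_n|\le G\in L_2[0,\infty). \tag{4.5}
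$$

Moreover, $|V_n(y)|\le\|v_n\|y^{-1/2}\to0$ by (4.1). The integrand in (4.4) therefore tends a.e. to $q(\mathbf h)$ and is bounded in modulus by $CG^2$. As $n\varepsilon_n^2/c_n\to\gamma_0^{-2}$, dominated convergence gives

$$
n(\varphi_n-1)\longrightarrow\zeta:=-\frac1{2\gamma_0^2}\Big\|\sum_j\theta_jh_j\Big\|^2-\frac i{2\gamma_0^2}\sum_j\theta_j\|h_j\|^2.
$$

Hence $\varphi_n^n\to e^\zeta$, which is the characteristic function at $\theta$ of the asserted normal law. Lévy's continuity theorem proves the convergence, and (2.3) identifies the limit. $\square$

This completes the proof of the main theorem. It remains to derive the two corollaries.

PROOF OF COROLLARY 2.1. By (2.4), the loglikelihood ratio minus the linear term is $\sum_l\big(u_n(Y_l)+V_n(Y_l)\big)$, where now, on $(0,c_n]$,

$$
u_n=\log(1-\varepsilon_nk_n)+\varepsilon_nh,\qquad v_n=\varepsilon_n(k_n-h),\qquad V_n=\varepsilon_n(K_n-H_n).
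$$

Put $w_n:=u_n+v_n=\log(1-\varepsilon_nk_n)+\varepsilon_nk_n$. The bounds on $1-\varepsilon_nk_n$ imply $|w_n|\le C\min(\varepsilon_n^2k_n^2,\varepsilon_n|k_n|)$. Assuming (4.5) as before, we obtain by dominated convergence

$$
\varepsilon_n^{-2}\int_0^{c_n}w_ne^{i\theta V_n}\,dy\to-\frac{\|h\|^2}{2},\qquad
\varepsilon_n^{-2}\int_0^{c_n}u_n^2\,dy=\int_0^{c_n}\Big(\frac{w_n}{\varepsilon_n}-k_n+h\Big)^2dy\to0
$$

for every $\theta\in\mathbb R$. Since $|e^{i\theta u_n}-1+i\theta v_n-i\theta w_n|\le\theta^2u_n^2/2$, Lemma 2.1 applied to $\theta u_n$ and $\theta v_n$ shows that the characteristic function of the sum tends to $\exp(-i\theta\|h\|^2/(2\gamma_0^2))$. The sum therefore tends to $-\|h\|^2/(2\gamma_0^2)$ in probability. $\square$

PROOF OF COROLLARY 3.1. We follow Drees (2001) and use this case of Le Cam's asymptotic minimax theorem [Strasser (1985), Corollary 62.6 and Theorem 43.5]. If $T_n\uparrow T$ and experiments $(R_{n,h})_{h\in T_n}$ converge weakly to a dominated experiment $(Q_h)_{h\in T}$, then for every $\kappa:T\to\mathbb R$ and all real statistics $S_n$,

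$$
\liminf_{n\to\infty}\sup_{h\in T_n}R_{n,h}\{|S_n-\kappa(h)|>a\}\ge\inf_K\sup_{h\in T}\int K\big(x,[\kappa(h)-a,\kappa(h)+a]^c\big)\,Q_h(dx).
$$

Fix $\gamma_0$ with $|\gamma_0-\gamma_1|<r$ and take $c_n:=nd_n^2$. Then (2.1) holds and $d_nc_n^\rho=A$. The sets

$$
T_n:=\big\{h\in\mathscr H_\rho\cap\mathscr H^{(n)}:\ d_n|h(0)|\le r-|\gamma_0-\gamma_1|\big\}
$$

increase to $\mathscr H_\rho$. For $h\in T_n$, the d.f. $F_{n,h}$ has the form (1.1) with $\gamma=\gamma_0+d_nh(0)$ and $\eta(s)=d_n(h(c_ns)-h(0))$, so it belongs to $\mathscr F$. By Theorem 2.1, the minimax theorem applies with $R_{n,h}=P^n_{n,h}$, $\kappa(h)=h(0)$ and $S_n=(\hat\gamma_n-\gamma_0)/d_n$. Taking the supremum over $\gamma_0$ gives the assertion. $\square$
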